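# Convergence Rates with Optimal Exponent for Iterative Aggregation and Disaggregation of Network Flow Models with Optional Elements or Unlimited Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative aggregation and disaggregation algorithm of Clautiaux, Hanafi, Macedo, Voge and Alves solves circulation models with side constraints on the nodes $0,\dots,W$. Its convergence theorem allows about $W$ iterations and gives no rate. We prove a rate in terms of the number $m$ of arc types (covered set and cost) and the largest number $L$ of non-dummy arcs on a path. It holds for any disaggregation scheme that is made to add one prescribed node per iteration. For every $r\ge0$, the relative gap falls to $1/(2r+2)$ within $3(L+2)\binom{m+r}{r}$ iterations, provided that covering the elements is optional and paths have no fixed cost. If instead the number of paths is unlimited, the gap falls to the cost of $z/(2r+1)+4\sqrt{z\ln(1+zL)}$ paths, where $z$ is the number of paths in the relaxation.

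The constants $1/(2r+2)$ and $1/(2r+1)$ and the exponent of $m$ are optimal: for fixed $r$, aggregations with $o(m^{r+1})$ nodes cannot guarantee smaller constants. We also bound the number of iterations to exact optimality when all arcs are lengthened by a common random amount.

*Keywords:* integer programming, arc-flow models, aggregation, dynamic discretization, convergence rate

## 1. Introduction

Many routing, scheduling and cutting problems can be written as integer circulations whose nodes are the values $0,\dots,W$ of a time or a position (see [7]). Since $W$ is often too large for the model to be solved directly, one may keep a few nodes, round the arcs to them, and restore nodes as they are needed. Building on [13] and [15], Clautiaux et al. [5] turned this idea into a general method, the Iterative Aggregation and Disaggregation Algorithm (IADA). Their main theorem states that IADA reaches an optimum if at least one node is restored at each iteration. The bound in its proof is the number of nodes of the full network. For a fixed aggregation, [15] and [5] bound the error by a clique number, which is not a constant in general.

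The same principle underlies dynamic discretization discovery [3], where termination bounds also count the nodes of a full time expansion (see for example [14]). Recent work concerns the choice of the nodes to restore. In [9], the authors compute a smallest discretization that removes the conflicts observed so far. In [16], dual values guide the refinement, and finite convergence to the linear programming bound is proved. To our knowledge, none of these works determines how many nodes or iterations are needed to reach a given gap for the integer model.

In this paper, we study this question for the model of [5]. Let $m$ be the number of distinct pairs (covered set, cost) among the non-dummy arcs, and $L$ the largest number of such arcs on a path. We show that adding one suitably chosen node per iteration gives any disaggregation scheme a convergence rate in which $W$ does not appear (Theorem 1). With optional elements and no fixed cost per path, the relative gap is $1/2$ after $O(L)$ iterations, $1/4$ after $O(Lm)$ iterations, $1/6$ after $O(Lm^2)$ iterations, and so on. A similar rate, with an additive term, holds when the number of paths is unlimited. If no other nodes are added, the same bounds hold for the number of restored nodes. The leading constants and the exponents of $m$ cannot be improved by any choice of nodes (Theorem 2). Finally, exact convergence may require every node, but this is unlikely after a random lengthening of the arcs if the optimum can take few values (Theorem 3).

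Several ingredients are known. Chuzhoy, Ostrovsky and Rabani [4] use an earliest-finish greedy rule to cut the horizon of an unweighted scheduling problem into blocks, at the price of a few jobs (see also [1]). Deleting every $k$th object is the shifting technique of Hochbaum and Maass [11]. The nodes we restore are truncated versions of the normal patterns of Herz [10] and of the meet-in-the-middle patterns of Côté and Iori [6]. These tools are normally applied to feasible solutions. We apply them to the infeasible paths of the relaxation, and so control the dual and primal bounds together. The counting argument in Theorem 3 follows the analysis of resource augmentation by Erickson, van der Hoog and Miltzow [8].

Section 2 recalls the model. Section 3 bounds the gap of an aggregation. Section 4 describes the disaggregation schemes and proves the three theorems. Section 5 specializes them to the two applications of [5], and Section 6 concludes.

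## 2. Circulation models and arc types

In this section, we recall the model of [5] and introduce the parameters used in our bounds. Let $\mathcal V=\{0,\dots,W\}$ and let $\mathcal I$ be a finite set of elements. Each arc $a$ of a multigraph $G$ on $\mathcal V$ has a tail $s(a)$, a head $t(a)$, a cost $c(a)$ and a covered set $e(a)\subseteq\mathcal I$. There are three kinds of arcs:

- the *dummy arcs* $(v,v+1)$, for $0\le v<W$, which cost nothing and cover nothing;
- the *return arc* $a^*$ from $W$ to $0$, which covers only an element $i^*$ that no other arc covers;
- the *regular arcs*, which satisfy $s(a)<t(a)$.

Given possibly infinite bounds $\ell_i,u_i$, the model is

$$\min\ \sum_a c(a)x_a \tag{1}$$

$$\text{s.t.}\quad \ell_i\le\sum_{a:\,i\in e(a)}x_a\le u_i,\qquad i\in\mathcal I, \tag{2}$$

$$\sum_{a:\,s(a)=v}x_a=\sum_{a:\,t(a)=v}x_a,\qquad v\in\mathcal V, \tag{3}$$

$$x_a\in\mathbb N\quad\text{for every arc }a. \tag{4}$$

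We write $\mathrm{val}(G)$ for its optimal cost, which is $+\infty$ if the model is infeasible. The *value* of a circulation is $z=x_{a^*}$. Paths never use $a^*$.

**Definition 1** (types). *Two regular arcs have the same* type *if they have the same covered set and the same cost. We denote by $\tau(a)$ the type of $a$, by $m$ the number of types, and by $L$ the largest number of regular arcs on a path of $G$. The* profile *of a circulation gives the total flow on each type.*

The cost (1) and the constraints (2) depend only on the profile and the value. We assume nothing about the positions or lengths of the arcs of a type.

**Definition 2** (two classes of models). *A model has* optional elements *if $\ell_i=0$ for all $i\ne i^*$. It has* unlimited paths *if $u_{i^*}=+\infty$ and $c(a^*)\ge0$.*

These classes contain the bounded models treated in Propositions 1 and 2 of [5]. In both, the costs of regular arcs may have any signs. In the second, the bounds on the elements other than $i^*$ are arbitrary.

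## 3. Aggregation on anchor nodes

In this section, we show how a solution of the relaxed model can be turned into a solution of the restricted model, provided that a few specific nodes have been kept.

### 3.1. Aggregation

A *scale* is a set $\mathcal S\subseteq\mathcal V$ containing $0$ and $W$. Let $\rho^-(v)$ and $\rho^+(v)$ denote $v$ rounded down and up to $\mathcal S$.

**Definition 3** (aggregated networks [5]). *In the* conservative network*, each arc $a$ runs from $\rho^-(s(a))$ to $\rho^-(t(a))$. In the* heuristic network*, it runs from $\rho^-(s(a))$ to $\rho^+(t(a))$. The optimal costs of (1)–(4) on these networks are $\mathrm{LB}(\mathcal S)$ and $\mathrm{UB}(\mathcal S)$.*

We have $\mathrm{LB}(\mathcal S)\le\mathrm{val}(G)\le\mathrm{UB}(\mathcal S)$. As IADA requires, we assume that each aggregated model it solves is infeasible or has an optimal solution. The symbols $s(a)$ and $t(a)$ always refer to the original extremities.

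In both networks, consecutive nodes of $\mathcal S$ are joined by a dummy arc. Hence, if $w,w'\in\mathcal S$, $w\le s(a)$ and $t(a)\le w'$, the heuristic network has a path from $w$ to $w'$ whose only regular arc is $a$.

We say that a regular arc $a$ *crosses* $v$ if $s(a)<v\le t(a)$.

**Lemma 1.** *A multiset $R$ of regular arcs can be completed by dummy arcs and $a^*$ into a conservative circulation of value $z$ if and only if each $v\in\mathcal S$ is crossed by at most $z$ arcs of $R$.*

*Proof.* For $v\in\mathcal S\setminus\{0\}$, consider the cut that separates the nodes of $\mathcal S$ below $v$ from the others. Flow is conserved if and only if the forward flow through each such cut equals $z$. The regular arcs in the cut are those that cross $v$. The dummy arc entering $v$ from the previous node of $\mathcal S$ lies in this cut and in no other, so it can absorb any slack. □

Call a sequence $a_1,\dots,a_p$ of regular arcs a *chain* if, for all $i<p$ and $v\in\mathcal S$,

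$$v\le t(a_i)\ \Longrightarrow\ v\le s(a_{i+1}). \tag{5}$$

The regular arcs of a conservative path form a chain. Applying (5) repeatedly shows that a node of $\mathcal S$ is crossed by at most one arc of a chain.

### 3.2. Base nodes and anchors

**Definition 4** (base nodes). *Let $b_0=0$. As long as some regular arc has its tail at or after $b_j$, let $b_{j+1}$ be the smallest head of such an arc. The set $\mathcal B$ of* base nodes *consists of the $b_j$ and $W$.*

**Lemma 2.** *We have $|\mathcal B|\le L+2$, and every regular arc crosses a base node. If $\mathcal B\subseteq\mathcal S$, then every chain has at most $L$ arcs, and the regular arcs of a conservative circulation of value $z$ split into $z$ possibly empty chains.*

*Proof.* The arcs that define $b_1,b_2,\dots$ lie on one path of $G$, so there are at most $L$ of these nodes. Given a regular arc $a$, take the largest $j$ with $b_j\le s(a)$. Then $b_{j+1}$ exists and $s(a)<b_{j+1}\le t(a)$.

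Suppose that $\mathcal B\subseteq\mathcal S$. The arcs of a chain cross distinct nodes among $b_1,b_2,\dots$, so there are at most $L$ of them. Moreover, no regular arc becomes a loop. Without $a^*$ and the dummy loops, the conservative network is therefore acyclic, and the flow decomposes into $z$ paths from $0$ to $W$. □

**Definition 5** (anchors). *For $b\in\mathcal B$ and a multiset $M$ of types, let $f(b,M)$ be the smallest $v$ such that $G$ has a path from $b$ to $v$ whose regular arcs have exactly the types $M$. Let $g(b,M)$ be the largest $v$ such that $G$ has such a path from $v$ to $b$. The set $\mathcal D_r$ of* anchors of depth at most $r$ *consists of $\mathcal B$ and of those nodes*

$$f(b,M),\quad g(b,M),\quad g(b,M)+1\qquad(b\in\mathcal B,\ 1\le|M|\le r)$$

*that are defined.*

There are $\binom{m+r}{r}$ multisets of at most $r$ types, including the empty one. Hence

$$|\mathcal D_r|\le K_r:=3(L+2)\binom{m+r}{r}. \tag{6}$$

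Anchors can be computed from $f(b,\emptyset)=b$ and the recursion

$$f(b,M)=\min\{t(a):\ \tau(a)\in M,\ s(a)\ge f(b,M-\tau(a))\}, \tag{7}$$

together with the symmetric recursion for $g$.

**Definition 6** (blocks). *A* block *is a chain $a_1,\dots,a_p$, with $p\ge1$, together with base nodes $b\le s(a_1)$ and $b'\ge t(a_p)$. Put $q=\lceil p/2\rceil$, and let $M^-$ and $M^+$ be the multisets of types of the arcs before and after $a_q$. The* anchors of the block *are the nodes $f(b,M)$ for $\emptyset\ne M\subseteq M^-$, and $g(b',M)$ and $g(b',M)+1$ for $\emptyset\ne M\subseteq M^+$, when defined.*

The anchors of a block of at most $2r+1$ arcs belong to $\mathcal D_r$. A block of one arc has none. The arcs of a block may overlap in $G$. The next lemma removes these overlaps without changing the types.

**Lemma 3.** *If $\mathcal S$ contains $\mathcal B$ and the anchors of a block, then the heuristic network has a path from $b$ to $b'$ with the same multiset of types as the block.*

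*Proof.* For $0\le i<q$, put $f_i=f(b,\{\tau(a_1),\dots,\tau(a_i)\})$. We show by induction that $f_i$ is defined and $f_i\le s(a_{i+1})$. This holds for $f_0=b$. If $f_{i-1}\le s(a_i)$, then appending $a_i$ to a path that attains $f_{i-1}$ shows that $f_i$ is defined and $f_i\le t(a_i)$. Since $f_i\in\mathcal S$, (5) gives $f_i\le s(a_{i+1})$.

For $q\le i\le p$, put $g_i=g(b',\{\tau(a_{i+1}),\dots,\tau(a_p)\})$. We show by downward induction that $g_i$ is defined and $t(a_i)\le g_i$. This holds for $g_p=b'$. If $t(a_{i+1})\le g_{i+1}$, then $g_i$ is defined and $s(a_{i+1})\le g_i$. The node $g_i+1$ belongs to $\mathcal S$ and exceeds $s(a_{i+1})$. By (5), it also exceeds $t(a_i)$.

We have obtained

$$f(b,M^-)\le s(a_q)<t(a_q)\le g(b',M^+).$$

For every $M\subseteq M^-$, the node $f(b,M)$ is defined, because a regular arc of a path can be replaced by dummy arcs. All these nodes belong to $\mathcal S$. An arc attaining the minimum in (7) lies between two of them. By induction on $|M|$, there is thus a heuristic path from $b$ to $f(b,M^-)$ with types $M^-$. Symmetrically, there is one from $g(b',M^+)$ to $b'$ with types $M^+$. The arc $a_q$ and dummy arcs join the two. □

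### 3.3. Approximations and bounds

A long chain is cut into blocks by deleting a small share of its arcs.

**Lemma 4.** *Let $\mathcal B\subseteq\mathcal S$, $k=2r+2$ and $o\in\{1,\dots,k\}$. Delete from a chain the arcs whose index is congruent to $o$ modulo $k$. The remaining runs of arcs form blocks of at most $2r+1$ arcs. If $\mathcal S$ contains their anchors, then some heuristic path from $0$ to $W$ has exactly the types of the remaining arcs.*

*Proof.* For each deleted arc $a_i$, let $\beta_i$ be the first base node that it crosses. By (5), $t(a_{i-1})<\beta_i\le s(a_{i+1})$, whenever these neighbors exist. Each non-empty run is therefore a block between two consecutive terms of the sequence formed by $0$, the $\beta_i$, and $W$. Lemma 3 joins these two terms by a heuristic path. Only the first and last runs can be empty, and dummy arcs then suffice. We concatenate these paths. □

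We call $o$ the *offset*. For $z\ge0$, let

$$\Delta_r(z)=\min\Big\{z,\ \frac{z}{2r+1}+4\sqrt{z\ln(1+zL)}\Big\}.$$

**Proposition 1.** *Let $\mathcal B\subseteq\mathcal S$, let $x$ be an optimal conservative solution of value $z$, and let $r\ge0$. One can compute from $x$ and $\mathcal S$ a set $\mathcal T_r\subseteq\mathcal D_r$ such that the following statements hold if $\mathcal T_r\subseteq\mathcal S$.*

1. *With optional elements,*
$$\mathrm{UB}(\mathcal S)-\mathrm{LB}(\mathcal S)\le\frac{c(a^*)z-\mathrm{LB}(\mathcal S)}{2r+2}. \tag{8}$$
2. *With unlimited paths,*
$$\mathrm{UB}(\mathcal S)-\mathrm{LB}(\mathcal S)\le c(a^*)\,\Delta_r(z). \tag{9}$$
3. *For any side constraints, $\mathrm{UB}(\mathcal S)=\mathrm{LB}(\mathcal S)$ if $2r+1\ge L$.*

*Proof.* Put $k=2r+2$ and split $x$ into $z$ chains. The proof of statement 2 forms further chains, using only the inclusion $\mathcal B\subseteq\mathcal S$. Let $\mathcal T_r$ consist of the anchors of the blocks that Lemma 4 produces from all these chains, for all $k$ offsets. Assume that $\mathcal T_r\subseteq\mathcal S$.

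*Statement 1.* Apply Lemma 4 to the $z$ chains with a common offset. This gives a heuristic circulation of value $z$ whose profile is componentwise at most that of $x$. It satisfies (2), since the elements are optional. Each arc of a chain is deleted for exactly one offset. The average cost of the $k$ circulations is therefore

$$c(a^*)z+\Big(1-\frac1k\Big)\big(\mathrm{LB}(\mathcal S)-c(a^*)z\big).$$

This is at least $\mathrm{UB}(\mathcal S)$, which gives (8).

*Statement 2.* Lemma 4 with $r=0$ needs no anchors. Its two offsets turn a chain into two heuristic paths, one for the arcs of even index and one for those of odd index. Thus any $y$ chains can be replaced by $2y$ heuristic paths with the same total profile.

Put $\Lambda=\ln(1+zL)$. We show by induction on $y\le z$ that any $y$ chains can also be replaced by at most

$$y+\frac{y}{k-1}+4\sqrt{y\Lambda} \tag{10}$$

heuristic paths with the same total profile. If $k=2$ or $y\le16\Lambda$, then (10) is at least $2y$ and we are done. Assume that $k\ge4$ and $y>16\Lambda$.

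Give each chain an independent uniform offset. For $v\in\mathcal S$, let $Y_v$ be the number of deleted arcs that cross $v$. At most one arc of each chain crosses $v$, so $Y_v$ is a sum of $y$ independent $0/1$ variables, with mean at most $y/k$. Hoeffding's inequality [12] gives $\Pr(Y_v\ge y/k+\delta)\le\exp(-2\delta^2/y)$. For $\delta=\sqrt{y\Lambda/2}$, this bound equals $1/(1+zL)$.

Few nodes have to be checked. For each arc $a$ of the chains, mark the first node of $\mathcal S$ strictly after $s(a)$. At most $yL\le zL$ nodes are marked. Among the arcs that cross a given $v\in\mathcal S$, take one with the largest tail. Its marked node is crossed by all of them. Hence it suffices to bound $Y_v$ at the marked nodes. By the union bound, some choice of offsets gives

$$y':=\max_{v\in\mathcal S}Y_v\le\frac yk+\sqrt{\frac{y\Lambda}{2}}<\frac y2 .$$

With these offsets, Lemma 4 places the types of the remaining arcs on $y$ heuristic paths. By Lemmas 1 and 2, the deleted arcs split into $y'$ new chains, to which we apply the induction hypothesis. The total number of paths is at most

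$$y+\frac{k}{k-1}\,y'+4\sqrt{y'\Lambda}\ \le\ y+\frac{y}{k-1}+\Big(\frac43+4\Big)\sqrt{\frac{y\Lambda}{2}}.$$

Since $16/(3\sqrt2)<4$, this proves (10).

Taking $y=z$, we obtain a heuristic circulation with the profile of $x$ and a value between $z$ and $z+\Delta_r(z)$. It satisfies (2), since $u_{i^*}=+\infty$, and (9) follows.

*Statement 3.* Each chain has at most $L\le k-1$ arcs, so the offset $k$ deletes nothing. Lemma 4 then gives a heuristic circulation with the profile and the value of $x$. □

When $c(a^*)=0$, the right-hand side of (8) is $|\mathrm{LB}(\mathcal S)|/(2r+2)$.

## 4. Iterative aggregation and disaggregation with anchors

We consider the version of IADA that uses both aggregations. Iteration $j$ solves the two models on a scale $\mathcal S^j$, and the algorithm stops if $\mathrm{LB}(\mathcal S^j)=\mathrm{UB}(\mathcal S^j)$. It has then found an optimal solution or proved infeasibility. Otherwise, a disaggregation scheme adds nodes to form $\mathcal S^{j+1}$. The NP-hard feasibility test of [5] can only make the algorithm stop sooner, and we do not need it.

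### 4.1. Disaggregation schemes

Consider an iteration, with scale $\mathcal S$, at which the algorithm does not stop. Its *level* $\lambda$ is $0$ if $\mathcal B\not\subseteq\mathcal S$. Otherwise, it is the least $r$ such that $\mathcal T_r\not\subseteq\mathcal S$. Statement 3 of Proposition 1 shows that $\lambda$ exists and is at most $\lfloor L/2\rfloor$. In both cases, $\mathcal D_\lambda\setminus\mathcal S$ is not empty.

**Definition 7** (anchored schemes). *A scheme is* anchored *if, at each iteration of level $\lambda$, it adds at least one node of $\mathcal D_\lambda\setminus\mathcal S$. It is* strictly anchored *if it also adds no node outside $\mathcal D_\lambda$.*

There are two natural strictly anchored schemes. **Locally Anchored Disaggregation (LAD)** adds one or more missing nodes of $\mathcal T_\lambda$, or of $\mathcal B$ if $\lambda=0$. Beyond the base nodes, it restores only nodes requested by the current solution. **Globally Anchored Disaggregation (GAD)** adds all of $\mathcal D_\lambda$.

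Any scheme becomes anchored if one node chosen by LAD is added to its output. This is the same price, one node per iteration, that is paid in [5] to make a scheme non-degenerate, that is, to make it add some node at every iteration.

### 4.2. Convergence

**Theorem 1.** *Run IADA from any scale $\mathcal S^1$ with any anchored scheme. For every $r\ge0$, there is an iteration*

$$j\le K_r=3(L+2)\binom{m+r}{r}$$

*at which the algorithm stops or the following statements hold, where $z$ is the value of the current conservative solution.*

1. *With optional elements, the gap satisfies (8). In particular, it is at most $|\mathrm{LB}(\mathcal S^j)|/(2r+2)$ if $c(a^*)=0$.*
2. *With unlimited paths, the gap is at most $c(a^*)\Delta_r(z)$.*

*If the scheme is strictly anchored, then also $|\mathcal S^j|\le|\mathcal S^1|+K_r$. For GAD, we have in addition $j\le r+2$.*

*For any side constraints, the algorithm stops within $\min\{W,K_{\lfloor L/2\rfloor}\}$ iterations.*

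*Proof.* Each iteration of level at most $r$ adds a new node of $\mathcal D_r$. Since $0\in\mathcal D_r\cap\mathcal S^1$, (6) shows that there are fewer than $K_r$ such iterations. Let $j\le K_r$ be the first iteration that stops or has a level greater than $r$. In the second case, $\mathcal B\cup\mathcal T_r\subseteq\mathcal S^j$, and Proposition 1 gives both statements.

If the scheme is strictly anchored, then $\mathcal S^j\subseteq\mathcal S^1\cup\mathcal D_r$. With GAD, the scale contains $\mathcal D_\lambda$ after an iteration of level $\lambda$. The levels then increase strictly, so $j\le r+2$.

No level exceeds $\lfloor L/2\rfloor$, so for this value of $r$ the algorithm stops at iteration $j$. Finally, at most $W-1$ nodes can be added, and the two bounds coincide on $\mathcal V$. □

Non-degeneracy alone gives no such rate. Take $1<v<W$ and two regular arcs $(0,v)$ and $(v-1,W)$ of cost $-1$. Each covers its own element, with bounds $[0,1]$, and one path of zero fixed cost is available. Here $m=2$ and $L=1$, but the relative gap is at least $1/2$ until $v$ is restored. A non-degenerate scheme may restore $v$ last.

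### 4.3. Optimality of the rate

By Lemma 1 of [5], every valid conservative aggregation applies a single non-decreasing map $\rho$ to both extremities of each arc. The next theorem holds for all such maps, however they are computed. We write $\mathrm{LB}$ for the resulting dual bound.

**Theorem 2.** *Let $r\ge0$, $k=2r+2$, $d\ge2$ and $z\ge1$ be integers.*

1. *There is a model with optional elements, $c(a^*)=0$, $m=kd$ and $L\le k$, in which every conservative aggregation with at most $d^{r+1}$ nodes has $\mathrm{val}(G)-\mathrm{LB}=|\mathrm{LB}|/(2r+2)>0$.*
2. *There is a feasible model with unlimited paths, $c(a^*)=1$, no other costs, $m=kdz$ and $L\le k$, in which $\mathrm{val}(G)\ge z+z/(2r+1)$, while every conservative aggregation with at most $d^{r+1}$ nodes has $\mathrm{LB}\le z$.*

*Proof.* Both statements use the same network, with $z=1$ for the first. Put $h=r+1$, $H=d^h$, $Q=3H$ and $W=kQ-1$.

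A type is a triple $(p,\alpha,y)$, with class $p\in\{1,\dots,k\}$, digit $\alpha\in\{0,\dots,d-1\}$ and copy $y\in\{1,\dots,z\}$. For $p\le h$, the type $(p,\alpha,y)$ has length $Q+\alpha d^{p-1}$, and the type $(p+h,\alpha,y)$ has length $Q-\alpha d^{p-1}$. A type of class $p$ consists of all arcs of its length that lie in $[0,W]$ and have their tail within distance $H$ of $(p-1)Q$. Every length exceeds $2H$. A path therefore has at most one arc of each class, and $L\le k$.

For each pair $(p,y)$, a *slot element* is covered by the $d$ types $(p,\alpha,y)$. For any two types whose classes are congruent modulo $h$ and whose digits differ, a *conflict element* with bounds $[0,1]$ is covered by these two types.

Suppose that a path of a feasible solution has $k$ regular arcs. It has one in each class, and the conflict elements force equal digits in classes $p$ and $p+h$. The lengths then sum to $kQ>W$, which is impossible. Hence each path of a feasible solution has at most $k-1$ regular arcs.

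For a digit vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_h)$, let

$$v_{\boldsymbol\alpha}=hQ+\sum_{p=1}^h\alpha_pd^{p-1}.$$

These are $d^h$ distinct nodes of $\{1,\dots,W\}$. If $\rho$ takes at most $d^h$ values, then $\rho(v_{\boldsymbol\alpha}-1)=\rho(v_{\boldsymbol\alpha})$ for some $\boldsymbol\alpha$.

For each copy $y$, place the types $(p,\alpha_p,y)$, $p=1,\dots,h$, end to end from $0$ to $v_{\boldsymbol\alpha}$. Place the types $(p+h,\alpha_p,y)$ end to end from $v_{\boldsymbol\alpha}-1$ to $W$. The tails in classes $p$ and $p+h$ are

$$(p-1)Q+\sum_{i<p}\alpha_id^{i-1}\qquad\text{and}\qquad(p+h-1)Q-1+\sum_{i\ge p}\alpha_id^{i-1},$$

so all these arcs exist. After aggregation, they form a circulation of value $z$ together with $a^*$. It covers each slot element once and each conflict element at most once.

For statement 1, give each regular arc the cost $-1$, and give $i^*$ and the slot elements the bounds $[0,1]$. The circulation above has $k$ regular arcs, and the slot elements allow no more, so $\mathrm{LB}=-k$. The first $k-1$ classes fit on one path with digit $0$, so $\mathrm{val}(G)=-(k-1)$.

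For statement 2, give the slot elements the bounds $[1,1]$ and $i^*$ the bounds $[0,+\infty]$. The model is feasible, since we may use digit $0$ throughout and one path per arc. The circulation above gives $\mathrm{LB}\le z$. A feasible solution has $kz$ regular arcs and at most $k-1$ on each path, so $\mathrm{val}(G)\ge kz/(k-1)=z+z/(2r+1)$. □

**Corollary 1.** *Fix $0<\varepsilon<1/2$ and let $r=\lceil1/(2\varepsilon)\rceil-1$. For models with optional elements and $c(a^*)=0$, a strictly anchored scheme started from $\{0,W\}$ stops or reaches a gap of at most $\varepsilon|\mathrm{LB}|$ with $O(Lm^r)$ nodes. On some such models with $L\le2r$ and arbitrarily large $m$, every scheme needs $\Omega(m^r)$ nodes to do so.*

*Proof.* We have $1/(2r+2)\le\varepsilon<1/(2r)$. Apply Theorem 1 with $r$ and Theorem 2 with $r-1$. □

A linear dependence on $L$ is also necessary. Take one type consisting of the arc $(0,W)$ and one consisting of all arcs of length one, so that $L=W$. Each type costs $-1$ and may be used at most once, and one path of zero fixed cost is available. The optimum is $-1$. Any aggregation with at most $L$ nodes turns a short arc into a loop, and its bound is $-2$.

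Some restriction on the side constraints is necessary as well. In statement 2 of Theorem 2, take $d=2$ and $z=1$, and impose $u_{i^*}=1$. The model becomes infeasible and has $m=2k$ and $L\le k$. Yet $\mathrm{LB}\le1$ for every aggregation with at most $2^{k/2}$ nodes.

### 4.4. Exact convergence under a random delay

Closing the gap may require every node. Consider the cutting-stock model of Section 5.2 with one item of each size $1,2,4,\dots,2^{n-1}$, where $n\ge2$, and with $W=2^n-2$. Two bins are needed. For each $v\in\{1,\dots,W\}$, some of the items fill $[0,v]$ and the others fill $[v-1,W]$. Hence $\mathrm{LB}(\mathcal S)\le1$ unless $\mathcal S=\mathcal V$. We now show that such behavior is fragile.

For an integer $\theta\ge0$, let $G_\theta$ be obtained from $G$ by adding $\theta$ to the head of every regular arc and removing the arcs that then pass $W$. The delay $\theta$ may be a turnaround time or the width of a saw blade. The function $\nu(\theta)=\mathrm{val}(G_\theta)$ is non-decreasing. A *hole* of a scale is a maximal run of consecutive nodes outside it.

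**Lemma 5.** *Let $\gamma\le\theta$ be a non-negative integer. If every hole of $\mathcal S$ has at most $\gamma$ nodes, then the bounds for $G_\theta$ satisfy*

$$\nu(\theta-\gamma)\le\mathrm{LB}(\mathcal S)\le\mathrm{UB}(\mathcal S)\le\nu(\theta+\gamma).$$

*Proof.* Take a conservative solution for $G_\theta$, of value $z$, and decrease the heads of its regular arcs by $\gamma$. Suppose that more than $z$ shortened arcs cross some $v\in\mathcal V$. Before shortening, they all crossed $v,\dots,v+\gamma$, and one of these nodes is in $\mathcal S$. This contradicts Lemma 1. By Lemma 1 on the scale $\mathcal V$, the shortened arcs therefore give a solution for $G_{\theta-\gamma}$ of the same cost.

Now take a solution for $G_{\theta+\gamma}$ and shorten its regular arcs in the same way. On each path, the closed interval from one head to the next tail contains at least $\gamma+1$ nodes, and hence a node of $\mathcal S$. We thus obtain a heuristic solution for $G_\theta$ of the same cost. □

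**Theorem 3.** *Consider any side constraints. Let $\theta$ be uniform on $\{0,\dots,\Gamma-1\}$, put $\sigma=\Gamma/W$, and let $J$ be the number of distinct values of $\nu$ on this set. Run IADA on $G_\theta$ with an anchored scheme that also adds a middle node of a largest hole at each iteration. Then the number $N$ of iterations satisfies*

$$\Pr(N>j)\le\frac{4J}{\sigma j}\quad(j\ge1),\qquad\mathbb E[N]\le1+\frac{4J}{\sigma}\,(1+\ln K),$$

*where $K=\min\{W,K_{\lfloor L/2\rfloor}\}$ is computed from the parameters $m$ and $L$ of $G$.*

*Proof.* Suppose that $\mathcal S^j$ has a hole of $\gamma'\ge1$ nodes. Each of the $j-1$ middle nodes added so far was placed in a hole at least as large. These nodes, together with $0$ and $W$, are therefore pairwise at distance at least $\gamma'/2$. Thus $j\gamma'/2\le W$. Whatever $\theta$ is, all holes of $\mathcal S^j$ have at most $\gamma=\lfloor2W/j\rfloor$ nodes.

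The set $\{0,\dots,\Gamma-1\}$ splits into $J$ intervals on which $\nu$ is constant. By Lemma 5, the algorithm stops by iteration $j$ unless $\theta$ is among the first $\gamma$ or the last $\gamma$ values of its interval. This event has probability at most $2\gamma J/\Gamma\le4J/(\sigma j)$.

A delay increases neither $m$ nor $L$, so Theorem 1 gives $N\le K$. Summing $\Pr(N>j)$ over $0\le j<K$ gives the bound on the expectation. □

If only the two prescribed nodes are added at each iteration, the last network has at most $|\mathcal S^1|+2N$ nodes.

## 5. Applications

We now state what these results give for the two problems studied in [5].

### 5.1. Vehicle routing with time windows and multiple routes

In this model, each precomputed route has one arc for every admissible starting time. These arcs cover the customers of the route and share its cost. Customers are served at most once, and vehicles have no fixed cost. Thus the elements are optional, $m$ is at most the number of routes, and $L$ is at most the workday divided by the shortest route duration. Neither of these bounds grows when the time unit is refined. By Theorem 1, GAD started from $\{0,W\}$ proves a relative gap of at most $1/(2r+2)$ within $r+2$ iterations, on networks of at most $K_r+2$ nodes.

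If the objective is the number of customers served, then $J\le|\mathcal I|+1$ in Theorem 3. For random costs, we can use a result of Beier et al. [2]. It concerns any set of $0/1$ vectors of length $m$, with one arbitrary objective and one linear objective. If the linear coefficients are independent, lie in $[-1,1]$ and have densities at most $\phi$, the expected number of Pareto-optimal vectors is $O(\phi m^2)$. Here each route is used at most once, and each finite value of $\nu$ is the cost of a profile that is Pareto-optimal for cost and largest feasible delay. With such route costs, drawn independently of $\theta$, Theorem 3 gives $\Pr(N>j)=O(\phi m^2/(\sigma j))$.

### 5.2. Cutting-stock problem

In this model, an item of size $w_i$ is covered by an arc $(v,v+w_i)$ at every position where it fits. The lower bounds are the demands, there are no upper bounds, and the only cost is $c(a^*)=1$. Thus paths are unlimited, $m$ is the number of item types, and $L=\lfloor W/\min_iw_i\rfloor$. Within $K_r$ iterations, an anchored scheme produces a dual bound $z$ and a packing into at most $z+\Delta_r(z)$ bins.

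The network $G_\theta$ describes the instance with sizes $w_i+\theta$. If the total demand is $n\ge1$, then $\nu$ takes its values in $\{1,\dots,n,+\infty\}$, so $J\le n+1$. For any sizes, the scheme of Theorem 3 therefore solves the delayed instance exactly within $\lceil4(n+1)/(\sigma\delta)\rceil$ iterations, with probability at least $1-\delta$.

## 6. Conclusions

We have strengthened the finite convergence theorem of [5] to a convergence rate, at the price of one prescribed node per iteration. The rate holds for models with optional elements or unlimited paths, and its leading constants and its exponent in the number of arc types are optimal. We have also bounded the number of iterations to exact optimality under a random common delay.

The factors $L$ and $m^r$ are each necessary, but we have not shown that their product is, nor that the additive term in $\Delta_r$ is tight. The instances of Theorem 2 use conflict constraints, so special cases such as cutting stock may converge faster. Our bounds count nodes and iterations, each of which still solves integer programs, and the practical value of anchored schemes remains to be tested.
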